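# Long Thoughts without Tail Calls: The Price of Tail Recursion in PENCIL

Claude

*Autonomous unpublished manuscript*

## Abstract

PENCIL simulates a Turing machine running in time $T$ and space $S$ with $O(T)$ tokens and context length $O(S)$. The simulation rests on *tail calls*, answers that reopen the call they close. We determine how much context they save. First, a fixed transformer can perform the simulation with no tail calls, $O(T)$ tokens and context $O(S\log T/\log S)$. Second, this is optimal for black-box simulation. With $R$ tail calls, iterating a random $S$-bit map $T$ times takes context $\Theta\big(S+S\log\frac{T}{R+1}/\log S\big)$. The lower bound holds for every next-token generator, with sampling, answers of any length, and a budget of $2^{S/20}$ tokens. Third, with no black box, a logarithmic-space generator using context $s$ and no tail calls can be simulated in alternating time $O(s\log s)$. Any asymptotic improvement of our worst-case context $S^2/\log S$ would therefore improve the classical quadratic simulation of space by alternating time.

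## 1 Introduction

Chain-of-thought (CoT) lets a transformer simulate $T$ steps of a Turing machine with $O(T)$ tokens, but all of these tokens remain in the context (Pérez et al., 2021; Merrill and Sabharwal, 2024). Yang et al. (2025) removed this cost with PENCIL, which adds one rewriting rule to generation:

$$C\ \texttt{[CALL]}\ U\ \texttt{[SEP]}\ A\ \texttt{[RETURN]}\ \Rightarrow\ C\,A. \tag{1}$$

The rule erases the thoughts $U$ of a finished subtask and keeps its answer $A$. With it, a fixed transformer simulates time $T$ and space $S$ using $O(T)$ tokens and context $O(S)$.

The rule has two uses. If $A$ is ordinary text, (1) is a subroutine return. The SAT and QBF traces of Yang et al. are of this kind. If $A$ contains a new `[CALL]`, then (1) is a tail call. Their universality proof makes a tail call in every round. On Einstein's puzzle, they report that tail calls shorten the longest context from 7,705 to 3,335 tokens. This leaves open whether tail calls are essential, or whether a better trace could do without them.

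A tail call can put a `[CALL]` in front of a value that has already been computed. Without tail calls, a value can only be erased by a `[CALL]` written before that value was known. Our construction therefore writes its calls in advance. This costs a factor $\log T/\log S$ in context and only a constant factor in tokens. So the bounds of Yang et al. survive without tail calls whenever $T$ is polynomial in $S$.

For exponentially long computations the context becomes $S^2/\log S$, and we show in two ways that this loss is real. If the simulated machine is a black box, we prove a matching lower bound, together with the full trade-off between context and the number of tail calls. If it is not a black box, we show that a better bound would improve the simulation $\mathsf{SPACE}(n)\subseteq\mathsf{ATIME}(n^2)$ of Chandra, Kozen and Stockmeyer (1981).

## 2 PENCIL with and without Tail Calls

**The Reduction Rule** Fix an alphabet $\Gamma$ of size $\gamma$ containing $0$, $1$, the three special tokens, and two halting tokens for accept and reject. Prompts contain no special or halting tokens. In each *step*, a generator appends one token to the context. Rule (1) is then applied if the whole context matches it, with no `[CALL]` in $U$ and no `[SEP]` or `[RETURN]` in $A$. Logarithms are base 2.

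**Three Kinds of Step** A step that does not apply (1) is an *append*. A step that applies (1) is a *tail call* if $A$ contains `[CALL]`, and a *return* otherwise. A run with no tail calls is *tail-free*. Answers may have any length.

We will repeatedly use the following fact. A return erases the last `[CALL]` of the context, leaves everything to its left unchanged, and creates no `[CALL]`.

**Black-Box Simulation** Proposition 5.6 of Yang et al. treats the simulated machine as a black box. We model such a machine by a uniformly random map $F:\{0,1\}^S\to\{0,1\}^S$. Put
$$x_0=0^S,\qquad x_i=F(x_{i-1}).$$
The task $\mathrm{Iter}(S,T)$ has prompt $x_0$ and asks for the first bit of $x_T$.

A *$q$-query generator* sees the context, the step number and random coins. It makes at most $q$ adaptive queries to $F$ and outputs one token. It may depend on $S$ and $T$, and its computing power is unlimited. This covers any language model that uses $F$ as a tool, since each token of the tool's reply can be produced with one query.

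## 3 Thinking without Tail Calls

Suppose a computation passes through states $X_0,X_1,\ldots$, each a nonempty string of at most $a$ ordinary tokens. Fix a limit $\Lambda$. One *round* of the **padding schedule** is as follows.

1. Append `[CALL]` as long as the context is shorter than $\Lambda$.
2. If the context now has no `[CALL]`, the schedule is *stuck*. Otherwise, compute the next state $X$ and write `[SEP]` $X$ `[RETURN]`.

For example, take $\Lambda=6$ and states of length 2, and write $\circ$ for `[CALL]`. The contexts after padding are

$$X_0{\circ}{\circ}{\circ}{\circ}\ \to\ X_0{\circ}{\circ}{\circ}X_1\ \to\ X_0{\circ}{\circ}X_2\ \to\ X_0{\circ}X_3{\circ}\ \to\ X_0{\circ}X_3X_4\ \to\ X_0X_5{\circ}{\circ}\ \to\ \cdots$$

Each refill of calls leaves one stale state behind, such as $X_3$, which an older call later erases. Room for one more stale state multiplies the number of available rounds.

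**Lemma 3.1.** Let $B,d\ge1$ be integers. Suppose a round starts from a context $C$ with $|C|\le\Lambda-d(a+B)$. Then at least $B^d$ rounds are completed before the schedule gets stuck or erases a `[CALL]` of $C$.

*Proof.* Padding puts calls at positions $|C|+1,\ldots,|C|+B$. Before either event can happen, each of them must be erased, in its own round. This proves the case $d=1$.

The round that erases the call at position $|C|+j$ leaves a context $C'$ with
$$|C'|\le |C|+j-1+a\le\Lambda-(d-1)(a+B).$$
For $d\ge2$, induction gives $B^{d-1}$ further rounds before the schedule gets stuck or erases a `[CALL]` of $C'$. These $B$ groups of rounds are disjoint. ∎

## 4 The Price of Tail Recursion

**How much context does PENCIL need when tail calls are unavailable or scarce?** We begin with the upper bound.

**Theorem 4.1 (Simulation).** For every single-tape Turing machine there is a fixed transformer with the following property. Suppose the machine halts on an input of length $n$ within $T$ steps and $S$ cells, where $T\ge S\ge\max(n,2)$. Then PENCIL with this transformer reaches the same verdict by a tail-free run with $O(T)$ tokens and context length $O(S\log T/\log S)$.

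The architecture is that of Yang et al., and the transformer is not told $S$ or $T$. The next theorem shows that the padding schedule is optimal. A version with explicit constants is Theorem B.1.

**Theorem 4.2 (Main).** Let $S$ be large, $q\le S^{O(1)}$, and $0\le R<T\le2^{S/40}$. Consider $q$-query generators that solve $\mathrm{Iter}(S,T)$ with probability at least $2/3$, using at most $2^{S/20}$ tokens and at most $R$ tail calls. The least context length they can achieve is
$$\Theta\!\left(S+\frac{S}{\log S}\,\log\frac{T}{R+1}\right).$$
The upper bound uses one query per token and $O(ST)$ tokens.

In particular, context $O(S)$ requires $R+1\ge T/S^{O(1)}$. For $T=2^{\Omega(S)}$, even $T^{0.99}$ tail calls leave the context at $\Omega(S^2/\log S)$.

We now remove the black box. For time-constructible $s(n)\ge\max(n,2)$, let $\mathsf{NoTail}(s)$ be the class of languages decided by tail-free runs with context $O(s(n))$ and any number of tokens. The generator is required to be deterministic and computable in logarithmic space. This includes log-precision transformers (Merrill and Sabharwal, 2023). Write $\mathsf{ATIME}(s)$ for alternating time $O(s)$.

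**Theorem 4.3 (Parallelization).** $\mathsf{ATIME}(s)\subseteq\mathsf{NoTail}(s)\subseteq\mathsf{ATIME}(s\log s)$.

The first inclusion is routine. The second holds although a run may be exponentially long and may pass answers of length $\Omega(s)$ through $\Omega(s)$ nested calls.

**Corollary 4.4.** $\mathsf{SPACE}(n)\subseteq\mathsf{NoTail}(n^2/\log n)$. If $\mathsf{SPACE}(n)\subseteq\mathsf{NoTail}(s)$ for some $s=o(n^2/\log n)$, then $\mathsf{SPACE}(n)\subseteq\mathsf{ATIME}(o(n^2))$.

*Proof.* Apply Theorem 4.1 with $T=2^{O(n)}$. Its generator is computable in logarithmic space (Appendix A). The second statement follows from Theorem 4.3. ∎

To our knowledge, no $o(n^2)$ simulation of this kind is known. We do not prove a lower bound without the black box. By Theorem 4.3, even $\mathsf{SPACE}(n)\not\subseteq\mathsf{NoTail}(n)$ would separate $\mathsf{SPACE}(n)$ from $\mathsf{ATIME}(n)$. By padding, that would separate logarithmic space from uniform $\mathsf{NC}^1$.

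**Proof Overview** The three proofs appear in the appendices.

**Appendix A:** We run the padding schedule on tape snapshots and enlarge $\Lambda$ whenever the schedule gets stuck. The next token is determined by seven rules, which attention evaluates with prefix sums and lookups.

**Appendix B:** If part of a run queries $x_i$ without querying $x_{i-1}$, its starting context must supply about $S$ bits of information. We show that a call covering a long interval of the chain contains a subcall that covers a $1/\mathrm{poly}(s)$ fraction of it and starts further along. Repeating this finds many such values within one context.

**Appendix C:** Two players dispute the run by bisection. The prover names each intermediate context as an edit of an earlier one. Ordering the steps by where they write in the context keeps the total length of all edits at $O(s\log s)$.

## 5 Related Work

**Context Management** The closest work is Yang et al. (2025). Brösamle and Eckstein (2026) obtain the same token and context bounds for low-precision softmax transformers that repeatedly restart from a summary. Li and Wang (2025) obtain space-efficient simulation with a sliding window. Yang, Srebro and Li (2026) study recursion with isolated contexts, and their simultaneous time and space bound uses tail-recursive simulations. We know of no earlier upper or lower bound in terms of the number of tail calls. Without tail calls, the standard options are CoT, with context $O(T)$, and the recursion of Savitch (1970), with context $O(S\log T)$ but up to $2^{O(S\log T)}$ tokens.

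**Tail Calls and Checkpointing** Clinger (1998) separates the space used by a given program under implementations with and without proper tail recursion. Theorem 4.2 instead ranges over all programs for a task. The nested stale states of the padding schedule resemble the checkpoints of Bennett (1989) for reversible simulation and of Griewank (1992) for automatic differentiation.

**Proof Techniques** Charging memory for oracle values that are used before they are derived is a standard idea (Dwork, Naor and Wee, 2005). Frank and Ammer (2017) apply it to a chain to prove lower bounds for reversible computation. The new ingredient in Appendix B is the descent through the call tree. The bisection game of Appendix C comes from Savitch and from Chandra et al., and the new ingredient there is the prover's strategy. Appendix A reads the tape by prefix sums and last-write lookups, as do Pérez et al. and Yang et al.

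## 6 Conclusion

In black-box simulation, tail calls save a factor $\Theta(\log T/\log S)$ in context. They can be dropped at constant cost when time is polynomial in space, and they give a nearly quadratic saving when time is exponential. These results concern expressiveness. Whether the padding schedule is as easy to learn as periodic summarization remains an empirical question.

## A Proof of Theorem 4.1

**Problem Setup** At constant-factor cost, assume that the tape is one-way infinite, the head starts at cell 0, and the machine never writes a blank. The nonblank cells then form an initial segment, and the head is on that segment or on the first blank. Write $\delta$ for the transition function.

The ordinary tokens are:

- a *marker* $\langle e\rangle$ for each control state $e$;
- *cell tokens* $(\sigma,\Delta)$, with $\sigma$ a tape symbol and $\Delta\in\{0,1\}$;
- *move tokens* $(e,\sigma,\Delta)$, which are the values of $\delta$;
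- a symbol $\#$.

The *snapshot* of a configuration with state $e$ and head position $h$ is $\langle e\rangle$ followed by one cell token for each nonblank cell, in order. The token of cell $i$ has $\Delta=1$ exactly when $i<h$, so the $\Delta$'s sum to $h$. The prompt is the initial snapshot. All snapshots have length at most $a=S+1$.

**The Generator** Define the following quantities at each position $t$ of the context.

- $g_t$ is the number of markers up to $t$.
- $y_t$ and $z_t$ count the cell tokens and the move tokens since the last marker.
- $h_t$ is the sum of the $\Delta$'s since the last marker.
- $c_t$ is $y_t-1$ for a cell token, $h_t-\Delta$ for a move token, and $-1$ otherwise.

Thus $c_t$ is the tape cell that token $t$ describes. Let $\ell$ be the context length, $y=y_\ell$ and $z=z_\ell$. Let $p$ be the position of the last $\#$, or 0 if there is none. Let $e$ be the state in the last marker or move token. Let $(g,h)$ be the value of $(g_t,h_t)$ at the last `[SEP]` if there is one, and at $t=\ell$ otherwise. Finally, $\mathrm{read}(c)$ is the tape symbol of the last token with $(g_t,c_t)=(g,c)$, or blank if there is none.

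The next token is given by the first rule that applies.

1. If $e$ is halting, output its verdict.
2. If the last token is `[SEP]`, output $\langle e\rangle$.
3. If the context contains `[SEP]`, output `[RETURN]` when $\mathrm{read}(y)$ is blank, and $(\mathrm{read}(y),\mathbf 1[y<h])$ otherwise.
4. If $\ell<2p$, output `[CALL]`.
5. If the context has no `[CALL]`, output $\#$.
6. If $z\le y$, output $\delta(e,\mathrm{read}(h))$.
7. Output `[SEP]`.

Every quantity is a sum or a search for a last position, so the rules are computable in logarithmic space.

**Correctness** Suppose the context has no `[SEP]` and ends with the current snapshot, of length $m=y+1$. This holds initially. Rules 4 and 5 pad the context and ensure that it contains a `[CALL]`.

The tokens since the last marker record the tape and every later write. So $e$, $h$ and $\mathrm{read}$ describe the current configuration, and rule 6 performs $m$ machine steps unless the machine halts first. Rules 7, 2 and 3 then write `[SEP]`, the new snapshot and `[RETURN]`. The answer has no `[CALL]`, so this is a return, and it restores the supposition.

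**Bounding the Context** A $\#$ has no `[CALL]` before it, so it is never erased. After a $\#$ is written at position $p$, the run follows the padding schedule with $\Lambda=2p$ until it gets stuck.

Let $d=\lfloor\log T/\log a\rfloor+1$, so that $a^d>T$. If $p\ge2ad$, Lemma 3.1 with $B=a$ shows that the machine halts before the schedule gets stuck. Every return leaves a context of length at most $2p-1+a$, so the next $\#$ has position at most $2p+a$. The first has position at most $a+1$. Hence $p\le4ad+a$ throughout, and the context length is at most
$$2p+3a+2=O(ad)=O(S\log T/\log S).$$

**Bounding the Tokens** A complete round with $m$ machine steps produces a snapshot of length at most $2m$. It therefore writes at most $5m$ tokens other than `[CALL]` and $\#$. Each round erases one `[CALL]`, and all remaining `[CALL]` and $\#$ tokens are in the final context. The total is $O(T+S\log T/\log S)$, which is $O(T)$ because $T\ge S$.

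**Transformer Construction** We use Theorem E.2 of Yang et al. (2025). It states that a fixed transformer computes any function built from token embeddings and the position by concatenation, linear maps, its activation function, and causal average-hard attention. Their gated ReLU activation provides both ReLU and multiplication. These give integer comparisons, Boolean operations, and finite tables on one-hot vectors. We need two more operations at position $t$.

- *Prefix sum.* Attend uniformly and multiply by $t$.
- *Last match.* Given an integer vector $\kappa$ and integer keys $\kappa_j$, use the query $(2t\kappa,-t,1)$ and the key $(\kappa_j,\|\kappa_j\|^2,j)$. Up to a term independent of $j$, the score is $j-t\|\kappa-\kappa_j\|^2$. Its maximizer over $1\le j\le t$ is unique, and it is the last exact match if one exists. Retrieving $\kappa_j$ along with the value tests whether it does.

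A constant number of these operations computes all the quantities above and the one-hot vector of the next token. ∎

## B Proof of Theorem 4.2

**Theorem B.1.** Let $S\ge\max(40,2\log\gamma)$. Let $s,N,q,T$ be positive integers with $s+1,N,q,T\le M\le2^{S/20}$. Put
$$k=1+\left\lceil\frac{s\log\gamma}{S-9\log M-2}\right\rceil,\qquad K=8k^2(s+1).$$
Suppose $T>(R+1)\,q\,K^k$. Then a $q$-query generator solves $\mathrm{Iter}(S,T)$ within $N$ steps, context length $s$ and $R$ tail calls with probability at most $\frac12+2^{1-S/2}$.

The hypotheses give $S-9\log M-2\ge S/2$, and hence $k\le s+1\le M$. Fix the generator's coins and stop the run after $N$ steps. Each step is now determined by its number, its context and $F$.

### B.1 What One Context Can Supply

An index $i\in\{1,\ldots,T-1\}$ is *early* in a list of queries if $x_i$ occurs in the list and $x_{i-1}$ does not occur before the first occurrence of $x_i$.

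A *replay* is specified by a string $W\in\Gamma^s$ and $k$ triples $(\ell,t,t')$, with $0\le\ell\le s$ and $1\le t\le t'\le N$. For each triple in turn, it executes steps $t,\ldots,t'$ starting from the first $\ell$ tokens of $W$. Replays with fewer triples are covered by repeating the last triple.

**Lemma B.2.** With probability at least $1-2^{1-S/2}$, all of the following hold.

(a) The points $x_0,\ldots,x_{T-1}$ are distinct.

(b) The actual run has no early index.

(c) Every replay has fewer than $k$ early indices.

*Proof.* Consider a fixed algorithm that makes at most $Q$ queries. A *hit* is a query at a new point whose answer is among the points queried so far, including that point. Given the past, a query is a hit with probability at most $Q/2^S$. The probability of at least $j$ hits is therefore at most $(Q^2/2^S)^j$.

Extend the actual run, and each replay, by finally walking through the queries $x_0,\ldots,x_{T-1}$. If $i$ is early, the first query at $x_{i-1}$ is a hit. If the chain repeats a point, it contains a cycle, and the point of the cycle whose first query comes last gives a hit.

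The extended actual run makes at most $2M^2$ queries. So (a) or (b) fails with probability at most $4M^4/2^S\le2^{-S/2}$.

Under (a), different early indices give different hits. There are at most $\gamma^sM^{3k}$ replays, and each extended replay makes at most $2M^3$ queries. The probability that one of them has $k$ hits is at most
$$\gamma^s\left(4M^9/2^S\right)^k=2^{\,s\log\gamma-k(S-9\log M-2)}\le2^{-S/2}.\qquad∎$$

### B.2 The Call Tree

Fix an $F$ satisfying Lemma B.2 whose run has context length at most $s$ and at most $R$ tail calls.

Call a step *exceptional* if it is a tail call, or if it is a return erasing a `[CALL]` that was present just after the latest tail call. There are at most $R(s+1)$ exceptional steps. Removing them leaves at most $(R+1)(s+1)$ intervals of steps, called *pieces*.

Just after an exceptional step, every `[CALL]` in the context was already present just after the latest tail call. So each return in a piece erases a `[CALL]` written in that piece.

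Organize a piece as a tree whose nodes are intervals of steps, ordered by inclusion. The root is the piece, and the leaves are its single steps. Each `[CALL]` written in the piece gives an internal node. This node runs from the step that writes the call to the step that erases it, or to the end of the piece. The children of a node partition it, and the depth is at most $s+1$.

The *start context* of a node is the context just before its first step. Every child except possibly the last is an append or a completed call, and both only extend their start context. Therefore:

> **(P)** The start contexts of the children of a node are all prefixes of one context. The start context of a node is a prefix of the start context of each of its descendants.

By (P), any $k$ siblings can be executed in any order by a replay. The same holds for any $k$ nodes on one downward path.

For a node $v$, let $Q(v)$ be the set of $i\in\{0,\ldots,T-1\}$ such that $x_i$ is queried during $v$. An *arc* of $v$ is a maximal interval of consecutive integers in $Q(v)$. Its length is its number of elements. The left end of an arc is either 0 or early in the queries of $v$. By Lemma B.2(c), each node has at most $k$ arcs.

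**Lemma B.3 (Descent).** Suppose $v$ has an arc of length $L\ge2q$. Then some descendant of $v$ has an arc of length at least $L/K$ with a strictly larger left end.

*Proof.* Let $i$ be the left end. Since $i-1\notin Q(v)$, any arc of a descendant that contains $i$ starts at $i$. Walk down from $v$, always choosing a child whose arc through $i$ is longest. At a leaf this arc has length at most $q$.

Hence at some node $u$ of the walk, the arc shrinks from $[i,j]$ to $[i,j']$ in the chosen child, where $J=\{j'+1,\ldots,j\}$ satisfies
$$|J|\ge\frac{L-q}{s+1}\ge\frac{L}{2(s+1)}.$$
Consider the arcs of children of $u$ that meet $J$. They cover $J$ and lie inside $[i,j]$. None starts at $i$, by the choice of the child. Let $D$ be their greatest length. It suffices to prove $|J|\le4k^2D$.

Choose $\lfloor|J|/(D+1)\rfloor$ disjoint *windows* of $D+1$ consecutive indices in $J$. To each window assign a child that queries its right end. The arc of that child through the right end has length at most $D$. So the window contains indices $l-1$ and $l$ such that the child queries $x_l$ but not $x_{l-1}$.

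Say that a child $c$ *touches* a window if $Q(c)$ meets it. A child has at most $k$ arcs, and each meets at most two windows. So a child touches at most $2k$ windows.

Suppose there are more than $2k(k-1)$ windows. Then we can select $k$ of them in sequence, each untouched by the children assigned to the earlier ones. Replay their children in that order. The index $l$ of every selected window is early, which contradicts Lemma B.2(c). Thus
$$|J|<\big(2k(k-1)+1\big)(D+1)\le4k^2D.\qquad∎$$

This argument needs no bound on the number of children. That matters because a sampling generator can retry a call many times from the same context.

**Lemma B.4.** Every arc of a piece has length less than $2qK^{k-1}$.

*Proof.* Otherwise, $k$ applications of Lemma B.3 give nodes $v_1\supseteq\cdots\supseteq v_k$ on one downward path, with arcs whose left ends satisfy $1\le i_1<\cdots<i_k$.

Replay them in the order $v_k,\ldots,v_1$. For each $r$, the nodes $v_k,\ldots,v_r$ together query exactly the indices in $Q(v_r)$. This set contains $i_r$ but not $i_r-1$. So all $k$ indices are early, which contradicts Lemma B.2(c). ∎

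### B.3 Completing the Proof

*Proof of Theorem B.1.* Take $F$ as in Section B.2, and suppose the run queries $x_{T-1}$. By Lemma B.2(b), it queries all of $x_0,\ldots,x_{T-1}$, with their first queries in that order. The indices first queried in a piece therefore lie in one arc. An exceptional step makes at most $q$ queries. Lemma B.4 now gives
$$T\le(R+1)(s+1)\big(2qK^{k-1}+q\big)\le(R+1)\,q\,K^k,$$
contrary to the hypothesis.

So, outside an event of probability at most $2^{1-S/2}$, a run that respects the resource bounds lies in the following event $E$: the points $x_0,\ldots,x_{T-1}$ are distinct and $x_{T-1}$ is not queried. Flipping the first bit of $F(x_{T-1})$ is an involution on $E$. It preserves the run and changes the correct answer. Hence the probability of being in $E$ and correct is at most $1/2$. Averaging over the coins finishes the proof. ∎

**Lower Bound in Theorem 4.2** The prompt gives $s\ge S$. If $s\ge S^2$, there is nothing to prove. Otherwise apply Theorem B.1 with $M=2^{S/20}$. Then $k=O(s/S)$ and $\log K=O(\log S)$, so success probability $2/3$ forces
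$$\log\frac{T}{R+1}\le\log q+k\log K=O\!\left(\frac sS\log S\right).$$

**Upper Bound in Theorem 4.2** Encode the state $(i,x_i)$ as a string of fixed length $a=O(S)$. Each token of the next state takes one query. After the prompt, write one `[CALL]`, the *bottom call*, followed by the initial state. Run the padding schedule with
$$\Lambda=S+1+a+d(a+B),\qquad B=\lceil S/\log S\rceil,$$
where $d\ge1$ is least with $B^d\ge T/(R+1)$. When a round is about to erase the bottom call, begin its answer with `[CALL]`. This tail call restores the starting layout with a newer state. Halt when $i=T$.

By Lemma 3.1, each tail call is preceded by its own $B^d$ ordinary rounds. So $T$ rounds contain at most $R$ tail calls. The context length is $\Lambda+O(a)$, as required, and the number of tokens is $O(aT+\Lambda)=O(ST)$. ∎

**The Leading Constant** The two bounds nearly agree in the constant as well. Take $R=0$, $q=1$, $S^{\omega(1)}\le T\le2^{S^{o(1)}}$, and a budget of $T^2$ tokens. Then the least context length $s$ satisfies
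$$\frac{1-o(1)}{\log\gamma}\ \le\ \frac{s\log S}{S\log T}\ \le\ \frac{1+o(1)}{\log(\gamma-5)}.$$
For the upper bound, encode states with all $\gamma-5$ ordinary tokens. For the lower bound, take $M=T^2$ in Theorem B.1. Then $k=(1+o(1))\,s\log\gamma/S+O(1)$ and $\log K=(1+o(1))\log S$.

## C Proof of Theorem 4.3

### C.1 From Alternation to Tail-Free Runs

Assume that each nonfinal configuration of the alternating machine has two successors. To evaluate a successor, the generator writes `[CALL]` and a token naming the transition. At a final configuration it returns the verdict. Once both successors have returned, it returns their AND or OR. At the root it halts with that value.

The transition tokens in the context spell the path to the current configuration. Its state and scanned symbols can be recovered in logarithmic space, as in Appendix A. Each open call holds $O(1)$ tokens, so the context has length $O(s)$.

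### C.2 The Bisection Game

For the second inclusion, rescale $s$ so that it bounds the context length. A prover first writes an accepting context. The game then maintains a pair $(C,C')$, initially the prompt and this context, with the claim that $C$ leads to $C'$.

In one move, the prover names a context $C''$ by giving a length $\ell\le|C|$ and a string to append to the first $\ell$ tokens of $C$. The refuter chooses the left pair $(C,C'')$ or the right pair $(C'',C')$. When the prover stops, it wins if $C$ has not halted and leads to $C'$ in one step.

If the input is rejected, the initial claim is false. The refuter can always keep a false claim, so it wins. It remains to show that on accepted inputs the prover wins with $O(s\log s)$ bits of play, and that an alternating machine can referee.

### C.3 The Prover's Strategy

Let $C_0,\ldots,C_N$ be the accepting run. Its contexts are distinct, because it is deterministic and halts.

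**Bases** Define the *base* $b(t)$ of step $t$ as follows. If step $t$ is an append, $b(t)=t-1$. If it is a return, $b(t)+1$ is the step that wrote the erased `[CALL]`. Since the run is tail-free:

1. $C_{b(t)}$ is a prefix of $C_r$ for all $b(t)\le r\le t$.
2. If $b(t)<r<t$, then $b(r)\ge b(t)$.
3. Each time is the base of at most two steps, one append and one return.

Put $\mathrm{lo}(t)=|C_{b(t)}|$, $\mathrm{hi}(t)=|C_t|$ and $w(t)=\mathrm{hi}(t)-\mathrm{lo}(t)$. Distinctness and fact 1 give $w(t)\ge1$.

**Tags** Let $u(t)$ be the power of two in $(w(t)/16,\ w(t)/8]$, so that $u(t)\ge1/8$. The *tag* of step $t$ is the real dyadic interval $[p(t),p(t)+u(t))$ that contains the midpoint of $\mathrm{lo}(t)$ and $\mathrm{hi}(t)$. Then
$$p(t)-8u(t)<\mathrm{lo}(t)<p(t)-3u(t),\qquad \mathrm{hi}(t)\ge p(t)+4u(t). \tag{2}$$
All tags lie in $[0,s]$. There are $O(s)$ possible tags, and their lengths sum to $O(s\log s)$. Order them by increasing left end, with longer tags first among ties.

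**Strategy** The prover keeps the pair equal to $(C_\alpha,C_\beta)$ for some $\alpha<\beta$. A step $t$ is *live* if $\alpha<t<\beta$. The prover treats the tags in order.

If some live step has the current tag, the prover names $C_t$ for the first such step. If the refuter goes left, no live step has that tag any more. If the refuter goes right, call the tag *heavy*. The prover then repeatedly names the median live step with that tag until none remains. After this, step $\alpha$ itself has that tag.

Once all tags are treated, no step is live. Then $\beta=\alpha+1$ and the prover wins.

**Lemma C.1.** While a tag of length $u$ is being treated, at most $16u$ live steps have it. Each of their contexts can be named with $O(u+\log s)$ bits.

*Proof.* Let $t$ be such a step. Suppose $b(t)>\alpha$. Then step $b(t)$ is live, and (2) gives
$$p(b(t))<\mathrm{hi}(b(t))=\mathrm{lo}(t)<p(t).$$
So its tag has already been treated, which is impossible for a live step.

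Hence $b(t)\le\alpha$, and $C_{b(t)}$ is a prefix of $C_\alpha$ by fact 1. The prover names $C_t$ by giving $\mathrm{lo}(t)$ and $w(t)<16u$ tokens.

By (2), the integer $\mathrm{lo}(t)$ has at most $8u$ possible values. Its value determines the prefix $C_{b(t)}$ of $C_\alpha$, and hence the time $b(t)$. Fact 3 gives the count. ∎

**Lemma C.2.** The lengths of the heavy tags sum to at most $2s$.

*Proof.* Let $I=[p,p+u)$ be heavy, and take $\alpha,\beta$ just after $I$ is treated. Step $\alpha$ has tag $I$, so $\mathrm{lo}(\alpha)<p-3u$ and $\mathrm{hi}(\alpha)>p+3u$.

We show by induction on $t$ that every live step satisfies $\mathrm{hi}(t)>p+3u$, and that its tag either misses $I$ or has length at least $u/2$.

- If $b(t)\ge\alpha$, then $\mathrm{lo}(t)=\mathrm{hi}(b(t))>p+3u$. Both $\mathrm{hi}(t)$ and $p(t)$ are larger still, so the tag misses $I$.
- If $b(t)<\alpha$, facts 1 and 2 give $\mathrm{lo}(t)\le\mathrm{lo}(\alpha)<p-3u$. The tag of $t$ has not yet been treated, so the midpoint of $\mathrm{lo}(t)$ and $\mathrm{hi}(t)$ is at least $p(t)\ge p$. Hence $\mathrm{hi}(t)>p+3u$ and $w(t)>6u$. Then $u(t)>3u/8$, and so $u(t)\ge u/2$ because both are powers of two.

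A heavy tag strictly inside $I$ is treated after $I$, so it is the tag of one of these live steps. It therefore has length $u/2$. Dyadic intervals through a common point are nested. Thus each point of $[0,s]$ lies in at most two heavy tags. ∎

**Length of Play** By Lemma C.1, the first moves for all tags together cost $O(s\log s)$ bits. A heavy tag of length $u$ needs at most $\log(16u)$ further moves, which cost
$$O\big((u+\log s)\log(16u)\big)=O(u\log s)$$
bits. By Lemma C.2, these costs also sum to $O(s\log s)$.

### C.4 The Referee

An alternating machine writes the prover's moves existentially and the refuter's moves universally. It rejects if the play exceeds a suitable constant times $s\log s$ bits.

The winner can be computed in logarithmic space from the input and the play. To read position $i$ of the left context, find the last move that replaced the left context and kept fewer than $i$ tokens. The symbol is in the string of that move, or in the prompt if there is no such move. The right context is read in the same way from the move that last replaced it. The referee can therefore check that the moves are legal, run the generator once, and apply rule (1).

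Finally, a logarithmic-space test on a string of length $m$ takes alternating time $O(m)$. Savitch's bisection reduces it to one transition in time $O(\log^2m)$, and locating the one input symbol that this transition reads takes time $O(m)$. Here $m=O(s\log s)$, which completes the proof. ∎
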